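\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\resp}{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Identifying diffusion from a single population snapshot with velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many single-cell experiments record a population once, before it has reached equilibrium.
Velocity measurements reveal its drift, but existing guarantees for the diffusion term need stationarity or further time points.
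We show that one snapshot of unknown age and unknown initial distribution is often enough, provided states are exact and velocities are unbiased.
For a time-independent, locally Lipschitz gradient drift and analytic growth rates, two constant diffusivities can produce the same snapshot only if the potential is real analytic.
Analytic exceptions exist, even when the initial distribution is also observed, but they are rare.
On the torus, let a smooth time-independent drift contain the gradient of a Gaussian field whose Fourier amplitudes decay more slowly than every $e^{-c|k|^2}$.
Then almost surely every snapshot determines the diffusion matrix field, and the growth rate up to a constant, within a class of time-independent coefficients smoother than that field.
For Mat\'ern drifts of regularity $\nu>1$, we give an explicit one-snapshot estimator of $\D(x,t)$ that converges at a polynomial rate when $\D$ is smooth in time and has more than $\nu+1$ spatial derivatives.
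In two or more dimensions this threshold cannot be lowered, even with a complete time series.
\end{abstract}

\section{Introduction}

The amount of randomness in a cell's dynamics decides how early its fate is fixed, and so affects most predictions made from single-cell data.
It is also hard to measure.
Sequencing destroys each cell, so no individual is seen twice.
RNA velocity~\cite{LaManno} and metabolic labeling~\cite{Qiu} add a reading of where each cell is going, but the scatter of these readings mixes biological and technical noise.

Forrow~\cite{Forrow} showed how to get around this obstacle by comparing two populations measured a short time apart.
Many experiments, however, record only one population.
Its age and initial state are unknown, and it need not be stationary.
This paper proves that, for large classes of drifts, one such snapshot with velocities already determines the diffusion term.

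\subsection{Background}

Each cell follows an It\^o equation $dX=v(X,t)\,dt+\sigma(X,t)\,dB$ with positive definite diffusion matrix $\D=\frac12\sigma\sigma^\top$, and the population grows at net rate $g$.
Its density $u$ solves
\begin{equation}
\partial_t u=Au:=\nabla^2:(\D u)-\dv(vu)+gu,
\label{e:FP}
\end{equation}
where $\nabla^2:S=\sum_{ij}\partial_i\partial_jS_{ij}$.

Widely used methods take $\D$ as an input.
Population balance analysis~\cite{Weinreb} uses one snapshot, assumes stationarity, and requires both $\D$ and $g$.
Waddington-OT and its mathematical theory~\cite{Schiebinger,Lavenant} use a time series and a prescribed diffusivity.

Results that identify $\D$ use more time points.
Guan et al.\ treat linear equations~\cite{Guan24} and gradient flows with constant diffusivity~\cite{Guan26}.
For gradient flows, they show that a nonstationary continuum of marginals suffices, and that three marginals at random times separate any countable list of candidates.
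Yu and Li~\cite{YuLi} identify general autonomous coefficients from a continuum of marginals, for a comeager set of initial densities.
These results do not need velocities.
Nickl~\cite{Nickl} recovers a scalar diffusivity at a fixed time gap, but from tracked individuals.

There is also a literature on parabolic inverse problems with final data.
Triki~\cite{Triki} recovers a scalar diffusivity at large times, and Lin and Lin~\cite{LinLin} do so at any time with a designed boundary input.
Both know the initial state.
Choulli and Yamamoto~\cite{CY} allow an unknown initial state, but prescribe the diffusion and recover lower-order coefficients.

Forrow's estimator~\cite{Forrow} combines velocities with two snapshots and converges to $\E[\D(X,t)]$ as the gap $\delta t$ between them vanishes.
That paper regards a single snapshot with velocities as insufficient.
It ends by asking whether consistency is possible at finite $\delta t$, and by conjecturing that the whole function $\D(x,t)$ is identifiable.
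We show that both statements fail without restrictions, and that both hold for large classes of drifts with no second snapshot at all.

\subsection{Paper outline}

Section~\ref{s:theory} contains the results.
After describing the data (\S\ref{s:data}), we construct landscapes for which even two snapshots fail (\S\ref{s:exceptions}).
Our two main theorems show that such landscapes must be analytic (\S\ref{s:rigidity}), and that failure has probability zero under a broad family of Gaussian priors, including analytic ones (\S\ref{s:generic}).
Section~\ref{s:rough} treats time-dependent diffusion.
Section~\ref{s:examples} gives examples and Section~\ref{s:conclusion} discusses limitations.
Proofs are in the supplement.

We write $\T^d=(\R/2\pi\mathbb{Z})^d$, with normalized measure and $e_k(x)=e^{ik\cdot x}$.
The curl of a vector field $y$ is the matrix $(\partial_iy_j-\partial_jy_i)$.
Constants $c,C$ may change from line to line, and $c_d,C_d$ depend only on $d$.

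\section{Theory}
\label{s:theory}

\subsection{What a snapshot records}
\label{s:data}

Place the snapshot at $t=0$.
We observe iid pairs $(X_i,V_i)$ with
\[
X_i\sim p,\qquad \E[V_i\mid X_i]=v(X_i,0),
\]
and with $\E[|V_i|^2\mid X_i=x]$ locally bounded.
Nothing else is assumed about the velocity noise.
The law of the data determines $p$ and $v(\cdot,0)$.

Let $\Omega$ be the torus or an open subset of $\R^d$.
A \emph{history} of $p$ of age $\tau>0$ is a positive solution of Eq.~\eqref{e:FP} on $\Omega\times(-\tau,0]$ with $u(\cdot,0)=p$.
Solutions are taken in the parabolic Sobolev class $W^{2,1}_q$ on compact subsets, for all $q<\infty$.
This is the usual regularity of densities when $v$ is locally Lipschitz and $\D$ is $C^2$~\cite{BKRS}.
Given the drift, we say that $(\D,g)$ \emph{explains} $p$ if $p$ has a history of some age.
There are no initial or boundary conditions, and two explanations may use unrelated histories.
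Since Eq.~\eqref{e:FP} is linear, the total population size plays no role.

The argument in~\cite{Forrow} shows that the covariance of $V$ given $X$ cannot reveal $\D$.
We use a different source of information.
At $t=0$,
\begin{equation}
\nabla^2:(\D p)-\dv(vp)+gp=\partial_tu(\cdot,0).
\label{e:balance}
\end{equation}
The right side is not observed, but neither is it arbitrary.
For autonomous coefficients $\partial_tu$ also solves Eq.~\eqref{e:FP}, so it is about as smooth as $p$.
The first two terms on the left are typically two derivatives rougher, and must therefore cancel at short scales.
In physical terms, the population equilibrates with the fine features of the drift long before it equilibrates globally.
The theorems below say when this cancellation determines $\D$.

\subsection{Nonidentifiability at a fixed time gap}
\label{s:exceptions}

Some condition on the drift is needed, even for a constant diffusivity and a second snapshot.

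\begin{proposition}
\label{p:exceptions}
Fix $T>0$ and positive constants $a_1\ne a_2$.
Let $p_0$ be a nonuniform density on $\T^d$ with $\sum_{k\neq0}|k|^2|\hat p_0(k)|$ sufficiently small.
There is a nonconstant potential $U\in C^2(\T^d)$ such that the solutions of
\[
\partial_tu=a_j\Delta u+\dv(u\nabla U),\qquad u(\cdot,0)=p_0,\qquad j=1,2,
\]
coincide at time $T$.
\end{proposition}

The two models have the same drift and the same pair of snapshots.
Hence no estimator at a fixed gap is consistent for every gradient drift.

\subsection{Identifiability for nonanalytic landscapes}
\label{s:rigidity}

Our first main theorem shows that ambiguity forces regularity.
It is local and involves no genericity assumption.

\begin{theorem}
\label{t:rigidity}
Let $v$ be locally Lipschitz and independent of $t$ on an open set $\Omega\subset\R^d$.
Suppose $(a_1I,g_1)$ and $(a_2I,g_2)$ explain the same $p$, where $a_j>0$ and $g_j$ are real analytic functions of $x$.
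If $a_1(x_0)\ne a_2(x_0)$, then
\begin{enumerate}
\item[(a)] $\dv v$ is Lipschitz near $x_0$;
\item[(b)] if $\curl v$ is real analytic near $x_0$, so are $v$ and $p$.
\end{enumerate}
In particular, if $v=-\nabla U$ and $U$ fails to be real analytic at even one point, then every snapshot is explained by at most one constant diffusivity.
\end{theorem}

The potential may be $C^\infty$, and the growth rate need not be known.
If $\Omega$ is connected and $U$ is nonanalytic on a set of positive measure, the theorem identifies the whole analytic function $a(x)$.
It also shows that the potentials in Proposition~\ref{p:exceptions} are analytic.
Overdetermination forces analyticity in a similar way for free boundaries~\cite{KN} and nonscattering obstacles~\cite{CV}.
Here the overdetermined object is the infinite sequence of time derivatives of two histories.

\subsection{Identifiability for almost every smooth drift}
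\label{s:generic}

We next allow a full matrix field, a rotational drift, and analytic landscapes.
On $\T^d$, let
\begin{equation}
v=v_0-\nabla W,\qquad W=\sum_{k\ne0}\sigma_kZ_k\phi_k .
\label{e:prior}
\end{equation}
Here $v_0$ is any smooth vector field, $\phi_k$ is the real orthonormal Fourier basis, and the $Z_k$ are independent standard normals.
The amplitudes $\sigma_k>0$ decay faster than every power of $|k|$, so that $W$ is smooth.
Set
\[
\omega(\lambda)=\max_{0<|k|\le\lambda}\log(1/\sigma_k),\qquad
\mathcal S=\Big\{f:\ \sup_{k\ne0}|\hat f(k)|\,e^{3\omega(M|k|)}<\infty\text{ for all }M\ge1\Big\}.
\]
Functions in $\mathcal S$ are smoother than $W$.
The class always contains the trigonometric polynomials.
It contains all real analytic functions if $\omega(\lambda)=o(\lambda)$.

\begin{theorem}
\label{t:generic}
Let $v$ be given by Eq.~\eqref{e:prior}, and consider time-independent pairs $(\D,g)$ with entries in $\mathcal S$.
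\begin{enumerate}
\item[(a)] If $\omega(\lambda)=o(\lambda^2)$, then almost surely $v$ has the following property.
Whenever $(\D_1,g_1)$ and $(\D_2,g_2)$ explain the same snapshot on $\T^d$, we have $\D_1=\D_2$, and $g_1-g_2$ is constant.
\item[(b)] If $\omega(\lambda)\le\ell^2\lambda^2$ for large $\lambda$, then almost surely $v$ has the following property.
Whenever two pairs with constant $\D_j$ explain the same snapshot on $\T^d$, using histories of ages $T_j$ with $T_j\D_j\succeq C_d\ell^2I$, we have $\D_1=\D_2$.
\end{enumerate}
\end{theorem}

The null set does not depend on the snapshot, the coefficients, or the histories.
The condition in (b) says that cells have had time to diffuse across a few correlation lengths of the landscape.

In case (a), the snapshot fixes the transition probabilities, and hence all fate probabilities.
It also fixes the past.
If $g_1-g_2=\gamma$, then $u_1-e^{\gamma t}u_2$ solves Eq.~\eqref{e:FP} and vanishes at $t=0$.
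By analyticity in time, it vanishes wherever both histories are defined.

Some restriction like $\mathcal S$ is unavoidable.
For any $\D$, a growth rate as rough as $\dv v$ can be chosen to make $p$ stationary.

The proof is a dimension count in the spirit of prevalence theorems~\cite{HK}.
Perturbing the drift at frequencies up to $\lambda$ separates two explanations in about $\lambda^d$ independent directions.
At the resolution $e^{-\omega(\lambda)}$ of that perturbation, the unknown initial distributions can compensate in only about $\omega(\lambda)^{d/2}$ directions.

Both theorems lead to estimators.

\begin{corollary}
\label{c:consistent}
In each of the following settings, there is a consistent estimator of $\D$ from one snapshot.
It uses no knowledge of $v$, $g$, or the history.
\begin{enumerate}
\item[(a)] The hypotheses on $v$ and $g$ are those of Theorem~\ref{t:rigidity}, $\D=aI$ is constant, $v=-\nabla U$, and $U$ is not analytic on a given open ball $B$ with $\bar B\subset\Omega$.
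\item[(b)] The drift has the property in Theorem~\ref{t:generic}(a), and $\D$ and $g$ are trigonometric polynomials of unknown degree.
\end{enumerate}
\end{corollary}

If velocities are known only up to a common positive factor, we can rescale time.
The results then determine the coefficients in the same unknown time unit, which does not affect eventual fate probabilities.

\subsection{Time-dependent diffusion}
\label{s:rough}

For drifts of finite smoothness, the cancellation in Eq.~\eqref{e:balance} gives an explicit estimator, and all coefficients may depend on time.
Let $s>1$ be a noninteger and let $r\ge s+1$.
Call the coefficients \emph{$(s,r)$-regular} if, on a ball around $x_0$, $v$ and $g$ are smooth functions of $t$ with values in $C^s$, and $\D$ is a smooth function of $t$ with values in $C^r$.

Fix $\psi\in C_c^\infty(\R^d)$ with $\int\psi=1$, put $\psi_h=h^{-d}\psi(\cdot/h)$, and fix an even integer $m\ge s+2$.
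From the kernel estimates $\hat p=\frac1n\sum_i\psi_h(\cdot-X_i)$ and $\hat\jmath=\frac1n\sum_iV_i\psi_h(\cdot-X_i)$, define
\begin{equation}
\widehat\D=\argmin_{H=H^\top}\sum_{|\alpha|=m}\Big(\partial^\alpha\big[H:\nabla^2\hat p-\dv\hat\jmath\,\big](x_0)\Big)^2 .
\label{e:estimator}
\end{equation}
This is a linear regression.
Its conditioning depends on how rough the drift is at $x_0$, as measured by
\[
\kappa(h)=h^{m+1-s}\min_{H=H^\top,\,|H|=1}\bigg(\sum_{|\alpha|=m-2}\Big(\partial^\alpha\big[H:\nabla^2\dv(\psi_h*v(\cdot,0))\big](x_0)\Big)^2\bigg)^{1/2}.
\]

\begin{theorem}
\label{t:rough}
Suppose $p$ has a history with $(s,r)$-regular coefficients.
\begin{enumerate}
\item[(a)] Let $r>s+1$ and $0<\delta\le\min(1,r-s-1)$.
If $\limsup_{h\to0}\kappa(h)/h^\delta=\infty$, then all $(s,r)$-regular explanations of $p$ with the same $v(\cdot,0)$ have the same $\D(x_0,0)$.
If $h=h_n\to0$ and $\epsilon_n:=h^\delta+h^{-s-1}(nh^d)^{-1/2}=o(\kappa(h))$, then
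\[
|\widehat\D-\D(x_0,0)|=O_p\big(\epsilon_n/\kappa(h)\big).
\]
\item[(b)] Let $r=s+1$ and $d\ge2$.
There is an $(s,r)$-regular $\widetilde\D$ with $\widetilde\D(x_0,0)\ne\D(x_0,0)$ that, with the same $v$ and $g$, produces the same density at all times.
\end{enumerate}
\end{theorem}

Part (b) uses the familiar freedom to add a divergence-free tensor to $\D u$ (see, for example,~\cite{Ronceray}).
The point of (a) is that this freedom disappears once $\D$ is required to be smoother than $u$.

\section{Examples}
\label{s:examples}

\subsection{Linear drift and its perturbations}

Let $U(x)=|x|^2/2$ and let $p$ be a centered Gaussian.
Every constant $\D$ explains $p$, because the covariance equation $\dot\Sigma=2\D-2\Sigma$ can be run backward for a short time.
Now add any nonzero, smooth, compactly supported bump to $U$.
By Theorem~\ref{t:rigidity}, every snapshot then determines a constant scalar diffusivity.
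Part (a) of that theorem gives the same conclusion for a piecewise linear regulatory network whose divergence jumps across some threshold, whether or not the drift is a gradient.

\subsection{Smooth Gaussian landscapes}

Take $\sigma_k=\exp(-c|k|^\beta)$.
For $0<\beta<1$, Theorem~\ref{t:generic}(a) identifies all analytic $\D(x)$ and, up to a constant, all analytic $g(x)$.
For $1\le\beta<2$ the landscape is itself analytic, so Theorem~\ref{t:rigidity} says nothing.
Theorem~\ref{t:generic}(a) still identifies trigonometric polynomial coefficients of any degree.
The case $\beta=2$ is the periodic squared-exponential kernel, and is covered by Theorem~\ref{t:generic}(b).

\subsection{Mat\'ern landscapes}

For rough Gaussian landscapes we can locate the smoothness at which the conjecture of~\cite{Forrow} changes from false to true.

\begin{corollary}
\label{c:matern}
Let $v=v_0(x,t)-\nabla W(x)$ on $\R^d$, with $v_0$ and $g$ smooth.
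Let $W$ be a centered stationary Gaussian field with spectral density comparable to $(1+|\xi|)^{-2\nu-2-d}$, where $\nu>1$.
Consider diffusion matrices that are smooth in $t$ with values in $C^r_{\mathrm{loc}}$.
The following hold for almost every $W$.
\begin{enumerate}
\item[(a)] If $r>\nu+1$, the snapshot at any time $t$ determines $\D(\cdot,t)$.
For a fixed $x_0$, set $\delta=\min(1,r-\nu-1)$ and use Eq.~\eqref{e:estimator} with even $m\ge\nu+2$ and dyadic $h\asymp n^{-1/(2\nu+2+2\delta+d)}$.
Then for every $\epsilon>0$,
\[
|\widehat\D-\D(x_0,0)|=O_p\big(n^{-\delta/(2\nu+2+2\delta+d)+\epsilon}\big).
\]
\item[(b)] If $d\ge2$ and $r\in(2,\nu+1)$ is a noninteger, the drift and the densities at all times do not determine $\D$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
\label{s:conclusion}

A population that is far from equilibrium is still equilibrated at short scales.
With velocities, this can be enough to recover diffusion from one measurement.
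In the setting of Theorem~\ref{t:generic}(a), it also recovers relative growth rates and the population's past.

The results have three main limitations.
First, they rely on fine structure in exact states and unbiased velocities.
Corollary~\ref{c:consistent} comes with no rate, and we expect estimation to be very slow for very smooth drifts.
A time series should remain valuable in practice.
Second, $\D$ and $g$ must be regular relative to the drift.
This includes constant diffusion, but excludes noise that inherits the drift's roughness.
Third, our theorems do not decide the question for a particular analytic drift, such as the double well in~\cite{Forrow}.
Proposition~\ref{p:exceptions} shows that both outcomes must be considered, and describing the exceptional analytic landscapes is an open problem.

\section{Supplement}

\subsection{Proof of Theorem~\ref{t:rigidity}}

We derive a closed elliptic system for the drift and all time derivatives of the two histories, and then bound its derivatives by majorants.
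The two lemmas we use follow the main argument.
Weighting the $n$th derivative by the $n$th power of a cutoff is an idea of Kato~\cite{Kato}.

\subsubsection{Main argument}

Let $u_1,u_2$ be the histories and let $w^j_k=\partial_t^ku_j(\cdot,0)$, so that $w^1_0=w^2_0=p$.
Put $q=2d+2$.
By Lemma~\ref{l:time}, on a small ball $B$ around $x_0$,
\begin{equation}
\|w^j_k\|_{W^{2,q}(B)}\le C^{k+1}(2k)!
\label{e:gevrey}
\end{equation}
and
\begin{equation}
a_j\Delta w^j_k=w^j_{k+1}+(v-2\nabla a_j)\cdot\nabla w^j_k+(\dv v-\Delta a_j-g_j)w^j_k .
\label{e:chain}
\end{equation}
Note that $W^{2,q}(B)\subset C^{1,1/2}(\bar B)$.
Shrink $B$ so that $a_1\ne a_2$ on $\bar B$.

For $k=0$, Eq.~\eqref{e:chain} reads $a_j\Delta p-\dv(vp)=R_j$, where
\[
R_j=w^j_1-2\nabla a_j\cdot\nabla p-(\Delta a_j+g_j)p .
\]
Solving these two linear equations gives
\begin{equation}
\Delta p=\frac{R_1-R_2}{a_1-a_2},\qquad
\dv v=\frac1p\left(\frac{a_2R_1-a_1R_2}{a_1-a_2}-v\cdot\nabla p\right).
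\label{e:div}
\end{equation}
Since $R_j\in W^{1,q}$, the first identity gives $p\in W^{3,q}_{\mathrm{loc}}\subset C^2$.
Then $R_j\in C^1$, and the second identity proves (a).

For (b), shrink $B$ so that $\curl v$ is analytic near $\bar B$.
Consider the functions $1/p$, $v$, $w^j_k$ and $\nabla w^j_k$.
If all of them are locally $C^{n,1/2}$, then Eqs.~\eqref{e:chain} and~\eqref{e:div} show that the divergences and curls of $v$ and $\nabla w^j_k$ are too.
Elliptic regularity then puts all of them locally in $C^{n+1,1/2}$.
So they are all smooth in $B$.

Let $\|\cdot\|$ be the submultiplicative $C^{1/2}(\bar B)$ norm, summed over components.
Fix $\rho\in C_c^\infty(B)$ equal to $1$ near $x_0$.
For $\epsilon>0$ define
\begin{equation}
[f]_n=\sum_{i_1,\dots,i_n}\|\rho^n\partial_{i_1}\cdots\partial_{i_n}f\|,\qquad
\Phi^m_N(f)=\sum_{n=0}^N\frac{\epsilon^n[f]_n}{(n+m)!},
\label{e:majorant}
\end{equation}
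and set
\[
S_N=\Phi^0_N(1/p)+\Phi^1_N(v)+\sum_{j=1}^2\sum_{k\ge0}\theta^k\Big(\Phi^{2k}_N(w^j_k)+\Phi^{2k+1}_N(\nabla w^j_k)\Big).
\]
By Eq.~\eqref{e:gevrey} we can fix $\theta>0$ so that $S_0<\infty$.
This number does not depend on $\epsilon$.

If $f$ is analytic near $\bar B$, then $\Phi^0_N(f)$ is bounded uniformly in $N$ and in small $\epsilon$.
This applies to $\curl v$ and to all coefficients built from $a_j$ and $g_j$.
The product rule of Lemma~\ref{l:majorant}, applied to $\nabla(1/p)=-p^{-2}\nabla p$ and to Eq.~\eqref{e:div}, gives
\[
\Phi^1_N(\nabla(1/p))\le S_N^3,\qquad \Phi^2_N(\dv v)\le C(1+S_N)^3 .
\]
Applied to Eq.~\eqref{e:chain}, it gives
\[
\Phi^{2k+2}_N(\Delta w^j_k)\le C\Big(\Phi^{2k+2}_N(w^j_{k+1})+(1+S_N)\Phi^{2k+1}_N(\nabla w^j_k)+(1+S_N)^3\Phi^{2k}_N(w^j_k)\Big).
\]
The sum of these bounds with weights $\theta^k$ is at most $C(1+S_N)^4$.
Since $\curl\nabla w^j_k=0$, Eqs.~\eqref{e:scalarstep} and~\eqref{e:vectorstep} yield
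\[
S_{N+1}\le S_0+C\epsilon(1+S_N)^4,
\]
with $C$ independent of $N$ and of small $\epsilon$.

Choose $\epsilon$ with $C\epsilon(2+S_0)^4\le1$.
By induction, $S_N\le S_0+1$ for all $N$.
Where $\rho=1$, the $n$th derivatives of $v$ and $p$ are therefore bounded by $(S_0+1)\epsilon^{-n}(n+1)!$.
This proves (b). \qed

\subsubsection{Time derivatives}

\begin{lemma}[Time derivatives of a history]
\label{l:time}
Under the hypotheses of Theorem~\ref{t:rigidity}, Eqs.~\eqref{e:gevrey} and~\eqref{e:chain} hold on some ball around $x_0$.
\end{lemma}
\begin{proof}
Drop the index $j$.
In nondivergence form, Eq.~\eqref{e:FP} has a smooth leading coefficient and bounded lower-order coefficients.
Let $Q_R=B_R(x_0)\times(-R^2,0]$, with $R$ small and fixed.
The interior $L^q$ estimate~\cite[Ch.~VII]{Lieberman}, with scaling and covering, says that every solution $z$ satisfies
\[
\|z\|_{W^{2,1}_q(Q_{R'-h})}\le Ch^{-2}\|z\|_{L^q(Q_{R'})},\qquad R/2\le R'-h<R'\le R .
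\]
The coefficients do not depend on time, so backward difference quotients of $u$ in time are solutions.
The estimate lets us pass to the limit, and inductively each $\partial_t^ku$ is a solution.
Applying the estimate $k+1$ times with $h=R/(2k+2)$ gives
\[
\|\partial_t^ku\|_{W^{2,1}_q(Q_{R/2})}\le C^{k+1}(k+1)^{2k+2}\le (C')^{k+1}(2k)! .
\]
Since $q>d+2$, the functions $\partial_t^ku$ and $\nabla\partial_t^ku$ are continuous up to $t=0$, with bounds of the same form.
The identity $A\partial_t^ku=\partial_t^{k+1}u$ therefore holds at $t=0$ in distributions.
This is Eq.~\eqref{e:chain}.
Its right side is bounded by $C^{k+1}(2k)!$, so the interior elliptic $L^q$ estimate gives Eq.~\eqref{e:gevrey}.
\end{proof}

\subsubsection{Majorants}

\begin{lemma}[Majorant rules]
\label{l:majorant}
The quantities in Eq.~\eqref{e:majorant} satisfy $\Phi^{m+1}_N\le\Phi^m_N$ and $\Phi^{m+m'}_N(ff')\le\Phi^m_N(f)\Phi^{m'}_N(f')$.
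For functions $f$ and vector fields $y$,
\begin{align}
\Phi^m_{N+1}(f)&\le\Phi^m_0(f)+C\epsilon\,\Phi^{m+1}_N(\nabla f),\label{e:scalarstep}\\
\Phi^m_{N+1}(y)&\le\Phi^m_0(y)+C\epsilon\big(\Phi^{m+1}_N(\dv y)+\Phi^{m+1}_N(\curl y)+\Phi^m_N(y)\big),\label{e:vectorstep}
\end{align}
with $C$ independent of $m$, $N$ and $\epsilon$.
\end{lemma}
\begin{proof}
The first claim is immediate.
Leibniz's rule gives $[ff']_n\le\sum_l\binom nl[f]_l[f']_{n-l}$, and the product rule follows from $\binom nl\le\binom{n+m+m'}{l+m}$.
Eq.~\eqref{e:scalarstep} follows from $[f]_{n+1}\le\|\rho\|\,[\nabla f]_n$.

A field $z$ with compact support in $B$ satisfies $\Delta z_i=\partial_i\dv z+\sum_l\partial_l(\partial_lz_i-\partial_iz_l)$.
Schauder's estimate therefore gives $\|\nabla z\|\le C(\|\dv z\|+\|\curl z\|)$.
Apply this to $z=\rho^{n+1}\partial_{i_1}\cdots\partial_{i_n}y$ and sum over the indices:
\[
[y]_{n+1}\le C\big([\dv y]_n+[\curl y]_n+(n+1)[y]_n\big).
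\]
Multiplying by $\epsilon^{n+1}/(n+1+m)!$ and summing over $n\le N$ gives Eq.~\eqref{e:vectorstep}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:generic}}

\subsubsection{Assumptions}

Fix an integer $K$ and positive rationals $\tau_1,\tau_2,\kappa_1,\kappa_2$.
A \emph{configuration} consists of a smooth drift $v$, two smooth pairs $(\D_j,g_j)$ with operators $A_j$, and smooth solutions of $\partial_tu_j=A_ju_j$ on $\T^d\times[-2\tau_j,0]$, subject to two assumptions.

\begin{assumption}
\label{a:bounds}
The $C^{20}$ norms of $v$, $\D_j$, $g_j$ and $u_j(\cdot,t)$ are at most $K$.
Also $\D_j\succeq\kappa_jI$ and $u_1(\cdot,0)=u_2(\cdot,0)=p\ge1/K$.
\end{assumption}

\begin{assumption}
\label{a:separation}
Either $\|\D_1-\D_2\|_\infty\ge1/K$, or $\D_1=\D_2$ and $\|\nabla(g_1-g_2)\|_\infty\ge1/K$.
\end{assumption}

Any failure of the theorem gives a configuration for one of countably many choices of the parameters.
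For part (b), we only consider constant $\D_1\ne\D_2$, and we can choose the parameters with $\tau_j\kappa_j\ge\frac14T_j\lambda_{\min}(\D_j)$.
Constants $c,C$ below may depend on the parameters but not on the configuration.

Let $E_\lambda$ be the span of $\{\phi_k:0<|k|\le\lambda\}$, with the $L^2$ norm.
The \emph{response} of a configuration is the operator $\resp=\resp_1-\resp_2$, where
\[
\resp_jw=\int_{-\tau_j}^0e^{-tA_j}\dv\big(u_j(t)\nabla w\big)\,dt .
\]
It describes how the two snapshots separate when $w$ is added to the potential.

Write $\omega=\omega(\lambda)$ and $\eta=e^{-\omega}$.
Since $\sigma_k$ decays faster than every power, $\omega/\log\lambda\to\infty$.

\subsubsection{Main argument}

Let $c_0$ be the constant of Lemma~\ref{l:response} and $C_d'$ that of Lemma~\ref{l:cells}.
Choose $M$ with $C_d'M^{-d}\le c_0/8$.
Taking a further countable union over integers $K'$, we may assume that every entry $f$ of $\D_j$ and $g_j$ satisfies
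\begin{equation}
|\hat f(k)|\le K'e^{-3\omega(M|k|)},\qquad k\ne0 .
\label{e:decay}
\end{equation}
Let $\mathcal E$ be the event that $v_0-\nabla W$ is the drift of such a configuration.
It is a projection of a Borel subset of a Polish space, so it is universally measurable.
We must show that $P(\mathcal E)=0$.

Since $\sigma_k\ge\eta$ for $|k|\le\lambda$, we can write $W=W'+\eta Z$ in law, where $Z$ is a standard Gaussian in $E_\lambda$ independent of $W'$.
By Markov's inequality, $P(\|Z\|_2>\lambda^d)\to0$ as $\lambda\to\infty$.

Condition on $W'$ and apply Lemma~\ref{l:cells} with $v'=v_0-\nabla W'$.
Choose one configuration in each cell, with perturbation $\eta Z_*$ and response $\resp_*$.
These choices depend only on $W'$.
If $\mathcal E$ occurs and $\|Z\|_2\le\lambda^d$, then for some cell
\[
\|\resp_*(Z-Z_*)\|_2\le\eta\lambda^C .
\]
By Lemma~\ref{l:response}, this confines at least $c_0\lambda^d$ independent standard normal coordinates of $Z$ to given intervals of length $2\eta\lambda^{C+4}$.
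For large $\lambda$ that length is at most $\eta^{1/2}$.
Each cell thus contributes probability at most $\exp(-c_0\lambda^d\omega/2)$.
Summing over cells,
\[
P(\mathcal E)\le o(1)+\exp\bigg(\omega\Big[-\frac{3c_0}8\lambda^d+C_d'\sum_{j}\Big(\frac{\omega}{\tau_j\kappa_j}\Big)^{d/2}\Big]\bigg).
\]
In case (a), the sum over $j$ is $o(\lambda^d)$.
In case (b), $c_0$ depends only on $d$, and the sum is at most $2(4/C_d)^{d/2}\lambda^d$, where $C_d$ is the constant in the theorem.
Take that constant large.
In both cases the right side tends to zero as $\lambda\to\infty$. \qed

\subsubsection{Response to the drift}

\begin{lemma}[Many large singular values]
\label{l:response}
There is $c_0>0$ such that, for all large $\lambda$ and every configuration, $\resp:E_\lambda\to L^2$ has at least $c_0\lambda^d$ singular values exceeding $\lambda^{-4}$.
For configurations with constant $\D_1\ne\D_2$, we can take $c_0$ to depend only on $d$.
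\end{lemma}
\begin{proof}
Complexifying does not change singular values.
We first expand $\resp_je_k$ for large $k$, dropping the index $j$.

Put $\mu=k^\top\D k$, $\beta=|k|^2/\mu$, and $\mathcal By=ik\cdot(2\dv(\D y)-vy)$.
Then $A(e_ky)=e_k(-\mu y+\mathcal By+Ay)$.
So $z=e_ky$ solves $\partial_tz=Az+\dv(u\nabla e_k)$ exactly when
\begin{equation}
\mu y=-|k|^2u+ik\cdot\nabla u+\mathcal By+(A-\partial_t)y .
\label{e:amplitude}
\end{equation}
If $L$ is a time-independent differential operator in $x$, then $(A-\partial_t)Lu=[A,L]u$.
Define
\[
L_0=-\beta,\qquad L_1=\mu^{-1}(\mathcal BL_0+ik\cdot\nabla),\qquad
L_l=\mu^{-1}(\mathcal BL_{l-1}+[A,L_{l-2}])\quad(l\ge2).
\]
The operator $L_l$ has order at most $l$ and is homogeneous of degree $-l$ in $k$.

The function $y=\sum_{l\le5}L_lu$ solves Eq.~\eqref{e:amplitude} up to the terms $\mathcal BL_5u+[A,L_4+L_5]u$, which are $O(|k|^{-4})$.
Its initial value contributes $e^{\tau A}(e_ky(-\tau))$.
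This is also $O(|k|^{-4})$ in $L^2$, because $\|e_ky(-\tau)\|_{H^{-4}}\le C|k|^{-4}$ and $e^{\tau A}$ maps $H^{-4}$ boundedly to $L^2$.
Duhamel's formula now gives, in $L^2$,
\[
\resp_je_k=e_k(L_0+L_1+L_2+L_3)p+O(|k|^{-4}).
\]

We subtract these expansions for $j=1,2$.
Under the first alternative of Assumption~\ref{a:separation}, the leading term is $e_kb$ with
\[
b=(\beta_2-\beta_1)p ,
\]
which is homogeneous in $k$ of degree $-m=0$.

Under the second alternative, put $\gamma=g_1-g_2$.
The operators $L_0,L_1,L_2$ do not involve $g$, since $g$ commutes with $L_0$.
The two operators $L_3$ differ by $\mu^{-1}[\gamma,L_1]$.
The first-order part of $L_1$ is $-i\mu^{-1}(2\beta\D k-k)\cdot\nabla$.
So the leading term is $e_kb$ with
\[
b=i\mu^{-2}\big((2\beta\D k-k)\cdot\nabla\gamma\big)\,p ,
\]
which is homogeneous of degree $-m=-3$.
When $k$ is an eigenvector of $\D(x)$, we have $2\beta\D k-k=k$, and these eigenvectors span $\R^d$.

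In both cases, therefore,
\[
|k|^m\resp e_k=e_k\,b(\cdot,k/|k|)+O(|k|^{-1}),
\]
where $b$ is bounded in $C^1(\T^d\times S^{d-1})$ and $\max|b|\ge c$.
For some direction $\vartheta_0$, it follows that $\|b(\cdot,\vartheta_0)\|_2\ge c$ and $\|b(\cdot,\vartheta_0)\|_{H^1}\le C$.
Hence some Fourier coefficient $\hat b(k_0,\vartheta_0)$ has modulus at least $c$.
The same holds, with the same $k_0$ and a smaller $c$, on a spherical cap of fixed radius around $\vartheta_0$.

Let $\Gamma$ be the set of lattice points with $\lambda/2\le|k|\le\lambda$ and direction in this cap, and let $N=\#\Gamma\ge c\lambda^d$.
Let $s_1,\dots,s_N$ be the singular values of $\lambda^m\resp$ on the span of $\{e_k:k\in\Gamma\}$.
For large $\lambda$,
\[
\sum_is_i\ge\sum_{k\in\Gamma}|\langle\lambda^m\resp e_k,e_{k+k_0}\rangle|\ge cN,\qquad
\sum_is_i^2=\sum_{k\in\Gamma}\|\lambda^m\resp e_k\|_2^2\le CN .
\]
By Cauchy--Schwarz, at least $c^2N/(4C)$ of the $s_i$ are at least $c/2$.
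This proves the first claim.

Now let the $\D_j$ be constant and put $H=\D_1-\D_2$.
There is a cap of radius $c_d$ on which $|\vartheta^\top H\vartheta|\ge c_d|H|$.
Define $\Gamma$ with this cap, so that $N\ge c_d\lambda^d$.
On the span of these modes, $p^{-1}\resp$ is a diagonal operator with entries of modulus at least $c$, plus an error whose squared Hilbert--Schmidt norm is at most $CN\lambda^{-2}$.
All but $O(N\lambda^{-2})$ of its singular values are therefore at least $c/2$.
Since $p\ge1/K$, the second claim follows.
\end{proof}

\subsubsection{Counting explanations}

\begin{lemma}[Cells]
\label{l:cells}
Fix a smooth field $v'$.
Consider all configurations that satisfy Eq.~\eqref{e:decay} and have $v=v'-\nabla w$, with $w\in E_\lambda$ and $\|w\|_2\le\eta\lambda^d$.
For large $\lambda$, they can be divided into at most
\[
\exp\bigg(C_d'\,\omega\Big[M^{-d}\lambda^d+\sum_j\Big(\frac{\omega}{\tau_j\kappa_j}\Big)^{d/2}\Big]\bigg)
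\]
cells, such that any two configurations in one cell (one of them marked by $*$) satisfy
\[
\|\resp_*(w-w_*)\|_2\le\eta^2\lambda^C .
\]
Here $C_d'$ depends only on $d$.
Neither $C$ nor the threshold for $\lambda$ depends on $v'$.
\end{lemma}
\begin{proof}
Write $\lesssim$ for an inequality up to a factor $C\lambda^C$.
Thus $\|w\|_{C^2}\lesssim\eta$.

By Eq.~\eqref{e:decay}, the Fourier modes of $\D_j$ and $g_j$ with $|k|>\lambda/M$ have total $C^2$ norm at most
\[
C\eta^2\sum_k|k|^2e^{-\omega(M|k|)}\le C\eta^2 .
\]
Round the remaining coefficients to a grid of mesh $\eta^2$.
This gives at most $\exp(C_dM^{-d}\lambda^d\omega)$ classes, within which the coefficients differ by $\lesssim\eta^2$ in $C^2$.

In each class, let $A_j'$ be the operator with drift $v'$ and with $(\D_j,g_j)$ taken from one member.
Subdivide the class so that each of the four functions
\[
e^{\tau_jA_j'}u_j(-2\tau_j),\qquad e^{\tau_jA_j'}u_j(-\tau_j),\qquad j=1,2,
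\]
stays in one $L^2$ ball of radius $\eta^2$.
Lemma~\ref{l:covering} gives the stated number of cells.

Take two configurations in one cell, fix $j$, and drop that index.
We use the standard energy estimate: on a bounded time interval starting at $t_0$, a solution of $\partial_tz=Az+f$ satisfies
\[
\|z\|_{L^\infty L^2}+\|z\|_{L^2H^1}\le C\big(\|z(t_0)\|_2+\|f\|_{L^2H^{-1}}\big).
\]
It implies $\|e^{\tau A_*}-e^{\tau A'}\|_{L^2\to L^2}\lesssim\eta$.
The difference $z=u-u_*$ solves
\[
\partial_tz=A_*z+\dv\big(u\nabla(w-w_*)\big)+f,\qquad\|f\|_2\lesssim\eta^2 ,
\]
so its total forcing is $\lesssim\eta$.

By the construction of the cell, $\|e^{\tau A'}z(-2\tau)\|_2\le2\eta^2$.
Duhamel's formula on $[-2\tau,-\tau]$ then gives $\|z(-\tau)\|_2\lesssim\eta$.
Hence $\|z(t)\|_2\lesssim\eta$ on $[-\tau,0]$.
Using the second condition in the construction of the cell,
\[
\|e^{\tau A_*}z(-\tau)\|_2\le\|e^{\tau A'}z(-\tau)\|_2+\|e^{\tau A_*}-e^{\tau A'}\|\,\|z(-\tau)\|_2\lesssim\eta^2 .
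\]
On $[-\tau,0]$, replacing $u$ by $u_*$ in the forcing changes it by $\dv(z\nabla(w-w_*))$, which is $\lesssim\eta^2$ in $H^{-1}$.
Duhamel's formula on that interval gives
\[
\|p-p_*-\resp_{*j}(w-w_*)\|_2\lesssim\eta^2 .
\]
Subtracting the cases $j=1$ and $j=2$ completes the proof.
\end{proof}

\begin{lemma}[Range of the semigroup]
\label{l:covering}
Suppose $A$ has $\D\succeq\kappa I$ and coefficients bounded by $K+1$ in $C^1$.
For $\epsilon\le\epsilon_0(d,K,\tau,\kappa)$, the image under $e^{\tau A}$ of the $L^2$ ball of radius $K$ is covered by
\[
\exp\big(C_d(\tau\kappa)^{-d/2}(\log1/\epsilon)^{1+d/2}\big)
\]
balls of radius $\epsilon$.
\end{lemma}
\begin{proof}
We use the volume argument from the theory of attractors~\cite[Ch.~V]{Temam}.
Integration by parts gives $\langle Af,f\rangle\le-\frac\kappa2\|\nabla f\|_2^2+C\|f\|_2^2$.
Evolve an $n$-dimensional parallelepiped by $e^{tA}$, and let $f_1,\dots,f_n$ be an orthonormal basis of its span at time $t$.
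The logarithmic derivative of its volume is
\[
\sum_i\langle Af_i,f_i\rangle\le-c_d\kappa n^{1+2/d}+Cn ,
\]
because $\sum_i\|\nabla f_i\|_2^2$ is at least the sum of the first $n$ eigenvalues of $-\Delta$.
The singular values of $e^{\tau A}$ therefore satisfy
\[
s_n\le(s_1\cdots s_n)^{1/n}\le C\exp(-c_d\tau\kappa n^{2/d}).
\]
So the image lies within $\epsilon/2$ of a bounded ball of dimension at most $C_d(\log(1/\epsilon)/(\tau\kappa))^{d/2}$.
Covering that ball proves the lemma.
\end{proof}

\subsection{Proof of Corollary~\ref{c:consistent}}

In case (b), put $B=\T^d$.
For an integer $K$, let $\mathcal M_K$ be the set of models $(v,\D,g,u)$ on $\bar B\times[-1/K,0]$ such that:
\begin{itemize}
\item $v$ has Lipschitz norm at most $K$, and $I/K\preceq\D\preceq KI$;
\item $u\ge1/K$ solves Eq.~\eqref{e:FP} and has $C^{1/2}$ norm at most $K$;
\item in case (a), $\D$ is a constant scalar and $|\partial^\alpha g|\le K^{|\alpha|+1}\alpha!$ for all $\alpha$;
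\item in case (b), $\D$ and $g$ have degree at most $K$, and $|g|\le K$.
\end{itemize}
These sets increase with $K$, after restriction in time.
They are compact under uniform convergence, by Arzel\`a--Ascoli and the interior estimates.
The true model lies in some $\mathcal M_{K_0}$.

Let $(\chi_l)$ be dense in the unit ball of $C_0(B)$.
Measure the misfit of a model by the square root of
\[
\sum_l2^{-l}\bigg(\Big|\int\chi_lu(\cdot,0)-\frac1n\sum_i\chi_l(X_i)\Big|^2+\Big|\int\chi_lu(\cdot,0)v-\frac1n\sum_i\chi_l(X_i)V_i\Big|^2\bigg).
\]
Take the least $K$ for which some model in $\mathcal M_K$ has misfit at most $n^{-1/4}$.
Among those models, output the $\D$ with lexicographically least coefficients.
If there is no such $K$, output $I$.

The true model has misfit $O_p(n^{-1/2})$.
With probability tending to one, the chosen model thus lies in $\mathcal M_{K_0}$, and its pair $(u(\cdot,0),u(\cdot,0)v)$ is within $2n^{-1/4}$ of the true pair in this metric.
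For $\epsilon>0$, the models in $\mathcal M_{K_0}$ whose $\D$ is at least $\epsilon$ from the truth form a compact set.
By Theorem~\ref{t:rigidity} or~\ref{t:generic}, none of them has the true pair, so their distance from it is bounded below.
Consistency follows. \qed

\subsection{Proof of Theorem~\ref{t:rough}}

In nondivergence form, the coefficients of Eq.~\eqref{e:FP} are smooth in $t$ with values in $C^{s-1}$.
Apply the interior Schauder estimates~\cite[Ch.~IV]{Lieberman} to $u$ and its successive difference quotients in time.
They show that, near $x_0$, $u$ is smooth in $t$ with values in $C^{s+1}$.

\emph{Part (b).}
Let $\varphi(x,t)$ be smooth and supported near $(x_0,0)$.
Let $S$ have entries $S_{11}=\partial_2^2\varphi$, $S_{22}=\partial_1^2\varphi$, $S_{12}=S_{21}=-\partial_1\partial_2\varphi$, and zeros elsewhere.
Then $\nabla^2:S=0$, so $u$ also solves Eq.~\eqref{e:FP} with $\widetilde\D=\D+S/u$.
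This matrix has the required regularity.
It is positive definite if $\varphi$ is small, and we can arrange $S(x_0,0)\ne0$.

\emph{Part (a).}
Evaluate all coefficients at $t=0$ and put $\D_0=\D(x_0,0)$.
We use an elementary bound.
If $f$ equals a polynomial of degree less than $|\alpha|$ plus $O(|x-x_0|^\varsigma)$, then
\begin{equation}
\partial^\alpha(\psi_h*f)(x_0)=O(h^{\varsigma-|\alpha|}).
\label{e:kernel}
\end{equation}
Multiplying Taylor expansions shows that $(\D-\D_0)p$ has such an expansion with $\varsigma=s+1+\delta$, and $(p-p(x_0))v$ has one with $\varsigma=s+1$.
By Eq.~\eqref{e:balance}, $\nabla^2:(\D p)-\dv(vp)$ lies in $C^s$, so it has one with $\varsigma=s$.
In each case the polynomial has degree less than $m$.

Define arrays
\begin{align*}
P_\alpha&=h^{m+1-s}\,\partial^\alpha(\psi_h*p)(x_0),&|\alpha|&=m+2,\\
J_\alpha&=h^{m+1-s}\,\partial^\alpha\dv(\psi_h*(pv))(x_0),&|\alpha|&=m,\\
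G_\alpha&=h^{m+1-s}\,\partial^\alpha\dv(\psi_h*v)(x_0),&|\alpha|&=m.
\end{align*}
For an array $Y$, write $(H\cdot Y)_\alpha=\sum_{ij}H_{ij}Y_{\alpha+\mathbf 1_i+\mathbf 1_j}$, where $\mathbf 1_i$ is the $i$th unit multi-index.
Then $\kappa(h)=\min_{|H|=1}|H\cdot G|$, and Eq.~\eqref{e:kernel} gives
\begin{equation}
\D_0\cdot P=J+O(h^\delta),\qquad J=p(x_0)G+O(h).
\label{e:regression}
\end{equation}
Contractions with different matrices commute.
So for $|H|=1$ we have $\D_0\cdot(H\cdot P)=p(x_0)\,H\cdot G+O(h^\delta)$.
Therefore, for all symmetric $H$,
\begin{equation}
|H\cdot P|\ge\big(c\kappa(h)-Ch^\delta\big)|H| .
\label{e:design}
\end{equation}

The arrays $P$ and $J$ depend only on $p$ and $v(\cdot,0)$.
If two explanations have values of $\D_0$ differing by $H$, Eq.~\eqref{e:regression} gives $H\cdot P=O(h^\delta)$.
Eq.~\eqref{e:design} then forces $H=0$.

The empirical arrays $\hat P$ and $\hat J$ are unbiased, with standard deviations $O(h^{-s-1}(nh^d)^{-1/2})$.
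By the definition of $\widehat\D$,
\[
|(\widehat\D-\D_0)\cdot\hat P|\le2|\D_0\cdot\hat P-\hat J|=O_p(\epsilon_n).
\]
By Eq.~\eqref{e:design}, the left side is at least $(c\kappa(h)-O_p(\epsilon_n))|\widehat\D-\D_0|$.
This gives the rate. \qed

\subsection{Proof of Corollary~\ref{c:matern}}

Almost surely $\nabla W\in C^s_{\mathrm{loc}}$ for every $s<\nu$.
Part (b) is Theorem~\ref{t:rough}(b) with $s=r-1$.

For (a), fix $x_0$ and a noninteger $s\in(1,\nu)$.
In the notation above, $G=h^{\nu-s}Y^h+O(h^{m+1-s})$, where the error comes from $v_0$ and
\[
Y^h_\alpha=-h^{m+1-\nu}\,\partial^\alpha\Delta(\psi_h*W)(x_0),\qquad|\alpha|=m .
\]
After rescaling frequency, the variance of $\sum_\alpha b_\alpha Y^h_\alpha$ is comparable to
\[
\int\Big|\sum_\alpha b_\alpha\xi^\alpha\Big|^2|\xi|^4|\hat\psi(\xi)|^2(h+|\xi|)^{-2\nu-2-d}\,d\xi .
\]
Since $m>\nu$ and $\hat\psi(0)=1$, this is comparable to $|b|^2$, uniformly in $h\le1$.
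So the density of $Y^h$ is at most a constant times one fixed nondegenerate Gaussian density.

Let $F(Y)$ be the Gram determinant of the linear map $H\mapsto H\cdot Y$ on symmetric matrices.
This polynomial is not identically zero.
To see this, take $Y_\alpha=\int_{S^{d-1}}\vartheta^\alpha\,d\vartheta$.
If $H\cdot Y=0$, then $\vartheta^\top H\vartheta$ is orthogonal on the sphere to every homogeneous polynomial of degree $m-2$.
One of these is $(\vartheta^\top H\vartheta)|\vartheta|^{m-4}$, so $H=0$.

The Carbery--Wright inequality~\cite{CW} says that a fixed nonzero polynomial of a nondegenerate Gaussian vector has modulus at most $\zeta$ with probability at most $C\zeta^c$.
Fix $\epsilon>0$.
By Borel--Cantelli, almost surely $F(Y^h)\ge h^\epsilon$ and $|Y^h|\le h^{-\epsilon}$ for all small dyadic $h$.
The least singular value of $H\mapsto H\cdot Y^h$ is then at least $ch^{C\epsilon}$.
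Hence $\kappa(h)\ge ch^{\nu-s+C\epsilon}$, at every observation time.

Take $s$ close to $\nu$ and $\epsilon$ small.
Theorem~\ref{t:rough}(a) applies with the stated $\delta$, and the stated bandwidth gives $\epsilon_n=O(h^\delta)$.
This proves the rate and identifies $\D$ at $x_0$.
A countable dense set of points and continuity give the whole field. \qed

\subsection{Proof of Proposition~\ref{p:exceptions}}

Let $\mathcal W$ be the Banach space of real functions with $\sum_k(1+|k|)^2|\hat f(k)|<\infty$, and let $\mathcal W_0$ be its mean-zero subspace.
Let $\mathcal X$ be the corresponding space of continuous functions on $\T^d\times[0,T]$, with $|\hat f(k)|$ replaced by $\sup_t|\hat f(k,t)|$.
Define
\[
\mathcal N_a(U,u)(t)=\int_0^te^{(t-t')a\Delta}\dv\big(u(t')\nabla U\big)\,dt' .
\]
Its zeroth Fourier coefficient vanishes.
Its $k$th coefficient is bounded by $(a|k|)^{-1}\sum_l|l|\,|\hat U(l)|\sup_t|\hat u(k-l,t)|$.
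So $\mathcal N_a$ is a bounded bilinear map from $\mathcal W_0\times\mathcal X$ to $\mathcal X$.

For small $U$, the solution with diffusivity $a$ is $u_a=(I-\mathcal N_a(U,\cdot))^{-1}e^{ta\Delta}p_0$, and it depends analytically on $(U,p_0)$.
The map $F(U,p_0)=u_{a_1}(T)-u_{a_2}(T)$ takes values in $\mathcal W_0$ and vanishes at $(0,1)$.
Its derivative in $U$ at that point is the Fourier multiplier
\[
-|k|^2\int_0^T\big(e^{-ta_1|k|^2}-e^{-ta_2|k|^2}\big)\,dt .
\]
This is nonzero for $k\ne0$ and tends to $1/a_2-1/a_1\ne0$ as $|k|\to\infty$.
It is therefore invertible on $\mathcal W_0$.

The implicit function theorem gives $U\in\mathcal W_0\subset C^2$ with $F(U,p_0)=0$ for every $p_0$ near $1$.
If $U$ were constant, then $e^{Ta_1\Delta}p_0=e^{Ta_2\Delta}p_0$, which forces $p_0$ to be uniform. \qed

\end{document}
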